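# The Value of a Small Secret Dataset in Convex Learning against an Omniscient Byzantine Majority

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning protocols that tolerate a Byzantine majority usually rely on a few clean samples kept secret at the server. We study how much these samples can achieve when the attacker knows all honest data and the dimension is arbitrary.

We consider convex Lipschitz losses on the unit ball and i.i.d. data. There are $h$ honest workers, a constant fraction (at most one half) of all workers. Each holds $m$ samples, and the server holds $k\le m$ secret ones. The gradient variance at the optimum is at most $\sigma^2$ in every direction. If $h\ge k$ or $\sigma^2\le 1/k$, we prove that the minimax excess risk, in the worst case over the dimension, is

$$\frac{\sigma}{\sqrt k}+\frac1k+\frac1{\big(mk(h+k)\big)^{1/4}}+\frac1{\sqrt{hm}}$$

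up to logarithmic factors. The lower bound needs neither of the last two conditions and holds for every protocol, private or not. The upper bound is statistical: our protocols take exponential time and are not differentially private.

## 1 Introduction

When most workers in a federated learning (FL) system are Byzantine, the server needs outside information to decide whom to believe. The usual source is a small clean dataset [2, 3]. Xiang, Wang, Lin and Wang [1] study this defense under a demanding threat model. Their attacker controls most of the workers and knows every honest sample. Only the server's dataset is hidden from it. In their experiments, about 20 secret samples often recover the accuracy of an attack-free run, even with 90% Byzantine workers.

Their guarantee does not explain this. It contains a term of order $\sigma\sqrt{d/k}$, where $d$ is the dimension, and the server could obtain that error from its own samples. So two questions remain. How much can a mostly hostile federation add to $k$ secret samples? And how large must $k$ be for the attack to cost nothing?

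The attacker's knowledge makes these questions difficult. In high dimension, empirical convex risks do not converge uniformly [10, 11]. An attacker who knows the data can therefore find models that look good on every honest sample and are bad on the population.

**Contributions:** We work in the setting of the abstract and ignore logarithmic factors in this summary.

**1) The minimax rate.** We prove matching bounds when $h\ge k$ or $\sigma^2\le1/k$ (Corollary 4). The second condition covers all problems whose losses share a minimizer. Under it, the system is worth

$$\min\Big\{k^2,\ \sqrt{mk(h+k)},\ hm\Big\}$$

clean samples. The federation first squares the size of the secret dataset. The attack-free rate is reached if and only if $k\gtrsim h\sqrt m$.

**2) A two-stage protocol.** The first stage reduces the workers' reports to a set of models with small Gaussian width, one of which is near a good model. The second stage spends the secret samples at a cost linear in that width.

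**3) An attack on every protocol.** The attacker hides harmful directions in the sampling noise of its datasets. Averaged over the hard instance, these datasets and the honest ones have exactly the joint law of honest data.

## 2 Background and Preliminaries

### 2.1 Convex Learning

Let $W$ be the Euclidean unit ball of $\mathbb R^d$. Each sample $x$ defines a convex $1$-Lipschitz loss $\ell(\cdot;x)$ on $W$. For a distribution $P$, write $F(w)=\mathbb E_{x\sim P}\,\ell(w;x)$ and $\mathcal E(w)=F(w)-\min_W F$.

**Assumption 1** (noise level $\sigma\in[0,1]$). There are $w^*\in W$ and vectors $\xi(x)$ with $\|\xi\|\le2$, $\mathbb E\xi=0$ and $\mathbb E\,\xi\xi^\top\preceq\sigma^2I$ such that, almost surely,

$$D_x(w):=\ell(w;x)-\ell(w^*;x)-\langle\xi(x),w-w^*\rangle\ge0\quad\text{for all }w\in W.$$

Then $D_x$ is convex and $3$-Lipschitz, takes values in $[0,6]$, and has mean $\mathcal E$.

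For differentiable losses, take a minimizer $w^*$ and $\xi(x)=\nabla\ell(w^*;x)-\nabla F(w^*)$. Then $\sigma^2$ is the top eigenvalue of the gradient covariance at $w^*$, whose trace is at most $1$. This is a second-moment version of the condition that [1] places on the gradient at the optimum. If all losses share a minimizer, we can take $\sigma=0$.

### 2.2 Tools

We write $C,c$ for positive absolute constants. For a finite set $K\subset\mathbb R^d$, its Gaussian width is $\omega(K)=\mathbb E\max_{v\in K}\langle\zeta,v\rangle$ with $\zeta\sim\mathcal N(0,I)$. We use the following known results.

- **(F1)** Run projected stochastic gradient descent (S​GD) for $t$ i.i.d. samples on a convex domain within distance $R$ of the starting point. The averaged iterate has expected suboptimality at most $R/\sqrt t$ [20].
- **(F2)** For $\lambda$-strongly convex losses with subgradients of norm at most $G$, online gradient descent with steps $1/(\lambda t)$ has regret at most $G^2(1+\ln t)/(2\lambda)$ [21].
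- **(F3)** Let a compact convex set lie in the $\ell_1$-ball of radius $\mu$ in $\mathbb R^N$. Against linear gains in $[-1,1]^N$, a deterministic online algorithm over this set has regret at most $C\mu\sqrt{t\ln(2N)}$ for all $t$ [22].
- **(F4)** For i.i.d. vectors $Y_1,\dots,Y_t$ in any dimension, Rudelson's inequality [23] gives
$$\mathbb E\Big\|\sum_iY_iY_i^\top\Big\|\le2t\,\|\mathbb EY_1Y_1^\top\|+C\ln(2t)\,\mathbb E\max_i\|Y_i\|^2.$$
- **(F5)** We have $\omega(K)\le\sqrt{2\ln|K|}\max_{v\in K}\|v\|$. Also $\omega(K)\le C\int_0^\infty\sqrt{\ln\mathrm{cov}(K,t)}\,dt$, where $\mathrm{cov}$ is the Euclidean covering number [24].

## 3 Problem and Existing Solutions

### 3.1 Problem Setting

There are $n$ workers. An unknown set of at least $h$ of them is honest, where $n\ge2h$. This set is fixed before the data are drawn. Each honest worker holds $m$ independent samples from $P$.

**Attacker:** It controls all other workers. It knows $P$, the protocol and every honest sample. It is not given the server's samples or random coins.

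**Defender:** The server holds $k$ further independent samples from $P$, where $1\le k\le m$. It knows $n,h,m,\sigma$, may interact with the workers in any way, and outputs $\hat w\in W$.

The minimax risk is

$$\mathcal R=\sup_d\ \inf_{\text{protocol}}\ \sup_{P,\ \text{honest set},\ \text{attack}}\ \mathbb E\,\mathcal E(\hat w),$$

where $P$ satisfies Assumption 1. Throughout,

$$N=hm,\qquad\gamma=h/n,\qquad L=\ln(2nm),\qquad\rho=\frac\sigma{\sqrt k}+\frac1k .$$

### 3.2 Existing Solutions

| Work | Byzantine majority | Nonsmooth losses | Restriction in high dimension |
|---|---|---|---|
| FLTrust [2], Xiang et al. [1] | ✓ | ✗ | error term $\sigma\sqrt{d/k}$ |
| Charikar et al. [3] | ✓ | ✓ | spectral bound on honest gradients, uniform over models |
| Liu et al. [4] | ✓ | ✗ | $n\gtrsim d/\gamma$ |
| LiD-FL [5] | ✓ (outputs a list) | ✗ | assumes an accurate validation oracle |
| Gao et al. [6] | ✗ | ✓ | error term $\sqrt{d/N}$ |
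| **This work** | ✓ | ✓ | none |

*Table 1: Guarantees for robust convex learning.*

1) *Learning with trusted data.* The closest works are the semi-verified model of [3] and its use for FL in [4]. For smooth, strongly convex risks, [4] obtains parameter error $\tilde O(\sigma\gamma^{-1/2}(k^{-1/2}+m^{-1/2}))$ once $n\gtrsim d/\gamma$. We allow $d$ to exceed the total sample size, and we assume neither smoothness nor strong convexity.

2) *Attackers who see the data.* Data-aware and oblivious poisoning are compared in [8, 9]. Boudou et al. [7] prove tight stability bounds for robust gradient methods under an honest majority. These works do not study the effect of a secret dataset. We know of no published matching bounds in our setting.

## 4 Our Approach

**Observations.** A model trained by one worker is easy to select, because there are only $n$ candidates. However, its excess risk is about $m^{-1/2}$. Pooling workers improves on this but creates exponentially many candidates. The cost of choosing among them turns out to be governed by their Gaussian width.

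### 4.1 Method Overview

The server collects all datasets and replaces malformed ones by zero losses. The first stage builds candidate models from these reports alone. The second stage uses the secret samples to form a mixture of candidates.

In the analysis, $H$ is a fixed set of exactly $h$ honest workers. The first stage uses a parameter $\lambda\in(0,1]$ and

$$h'=\lceil\gamma h/2\rceil,\quad p=\frac{h'}h,\quad C_1=\frac{34}{p^2},\quad\mu=C_1hL,\quad r=\frac{C_1L}{\lambda\sqrt N}.$$

We assume $\mu\le N/2$, since the other case will be trivial. We write $C_\gamma$ for constants that depend only on a lower bound on $\gamma$.

### 4.2 First-stage Aggregation

For nonnegative sample weights $b\neq0$, define

$$w(b)=\arg\min_{w\in W}\sum_jb_j\,\ell_j^\lambda(w),\qquad\ell_j^\lambda(w)=\ell(w;x_j)+\tfrac\lambda2\|w\|^2.$$

For a set $T$ of $h$ workers, index its $N$ samples and put

$$V_T=\{w(\mathbf 1-a):a\in[0,1]^N,\ \|a\|_1\le\mu\}.$$

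These are the models obtained by deleting, on average, $C_1L$ samples per worker.

Let $T'$ be a set of $h'$ workers. We call weights $q$ on its samples *mild* if $p\le q_j\le2$ for all $j$ and $\sum_j(q_j-1)^2\le\mu$.

**The test.** A set $T$ of $h$ workers *passes* if every $T'\subseteq T$ of size $h'$ has mild weights $q$ with $\operatorname{dist}(w(q),V_T)\le r$.

The three lemmas below are proved in Appendix A.2. They say that $V_T$ is small, that honest workers pass, and that mild weights on honest data are safe.

**Lemma 1** (Covering). *For every $T$ and $t>0$, the set $V_T$ contains a $t$-net of size at most $\exp(\omega_0^2/t^2)$, where $\omega_0=C\mu L^{3/2}/(\lambda N)$.*

**Lemma 2** (Completeness). *$H$ passes with probability at least $1-1/N$.*

**Lemma 3** (Soundness). *There is a random variable $\varepsilon\ge0$, determined by the honest data, with*

$$\mathbb E\varepsilon\le C_\gamma L\Big(\lambda+\frac1{\lambda N}+\frac1{\sqrt N}+\frac\sigma{\sqrt m}+\frac1m\Big)$$

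*and the following property. For every $T'\subseteq H$ of size $h'$ and all mild $q$ on $T'$, some $v\in W$ has $\|v-w(q)\|\le r$ and $\mathcal E(v)\le\varepsilon$.*

### 4.3 Second-stage Aggregation

Take a finite set $K\subset W$ and secret samples $x_1,\dots,x_k$, and let $\beta=\sqrt{2\ln(2k)}$. Define

$$\mathbf{Select}(K)=\frac1k\sum_{t=1}^k\ \mathbb E_{\zeta\sim\mathcal N(0,I)}\ \arg\min_{v\in K}\Big[\sum_{s<t}\ell(v;x_s)-\beta\langle\zeta,v\rangle\Big].$$

This is an averaged form of follow-the-perturbed-leader [13], with a much smaller perturbation than usual.

**Theorem 1** (Selection). *Under Assumption 1, if $K$ is independent of $x_1,\dots,x_k$, then given $K$,*

$$\mathbb E\,\mathcal E(\mathbf{Select}(K))\le4\min_K\mathcal E+\frac9k+C\,\omega(K)\Big(\frac\sigma{\sqrt k}+\frac{\ln^{3/2}(2k)}k\Big).$$

*Proof.* See Appendix A.1. ∎

The proof combines the Steiner-point argument from nested convex body chasing [14] with the split of a loss into a linear part and a nonnegative part, as in [12].

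### 4.4 Final Byzantine-resilient Protocol

The server runs whichever of the following algorithms has the better bound.

**Algorithm 1** (many workers). Set $\lambda=\max\{1/k,(Nk)^{-1/4}\}$.

1. Choose a maximal family $\mathcal T$ of passing sets, any two of which share fewer than $h'$ workers. If no set passes, output $0$.
2. For each $T\in\mathcal T$, take a smallest $r$-net $K_T\subseteq V_T$.
3. From each net point $v$, run S​GD on the first $\lfloor k/2\rfloor$ secret samples, restricted to $\{w\in W:\|w-v\|\le3r\}$. Let $K$ be the set of results.
4. Output $\mathbf{Select}(K)$, using the remaining secret samples.

Step 1 follows the overlap argument for list decoding in [15].

**Algorithm 2** (few workers). Set $j=\min\{h,\lceil1/(\rho\sqrt m)\rceil\}$. For each set of $j$ workers, run one pass of S​GD from $0$ on its samples. Apply $\mathbf{Select}$ to the results.

### 4.5 A Byzantine Attack on All Protocols

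As in [10, 11], our hard distribution has many *traps*. These are directions that a fresh sample penalizes with probability about $1/k$. By chance, some traps appear in no worker's data, and the attacker can see which.

The attacker generates its datasets so that their noise sums to these hidden traps. A model that uses the signal in those datasets must also absorb their noise. The secret samples expose some of the traps, but too few to show that any dataset is safe.

## 5 Theoretical Guarantees

All results in this section are for the setting of Section 3.1. In particular, $n\ge2h$ and $1\le k\le m$.

**Theorem 2** (Upper bound).

$$\mathcal R\le C_\gamma L^5\Big(\rho+\frac1{\sqrt N}+\min\big\{(Nk)^{-1/4},\ \rho^{1/2}m^{-1/4}\big\}\Big).$$

*Proof.* Suppose $k=1$ or $\mu>N/2$. Then $L\rho\ge1/(2C_1)$, and the bound follows from $\mathcal E\le2$. Assume neither holds.

*Algorithm 1.* Let $t=|\mathcal T|$, and let $e_i$ count the members of $\mathcal T$ that contain worker $i$. By Cauchy–Schwarz,

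$$(th)^2/n\le\sum_ie_i^2\le th+t^2\gamma h/2,$$

so $t\le2/\gamma$.

Since $\lambda\ge1/m$, we have $\omega_0\le C_\gamma L^{5/2}$. Since $r\ge N^{-1/2}$, Lemma 1 and (F5) give $\omega(K_T)\le C\omega_0L$. Step 3 moves each point by at most $3r$, which adds at most $3r\sqrt{2\ln|K_T|}\le C\omega_0$ to the width. A union of sets $K_i\subset W$ has width at most $\sum_i(\omega(K_i)+1)$. Hence $\omega(K)\le C_\gamma L^{7/2}$.

Suppose $H$ passes. By maximality, some $T\in\mathcal T$ contains a set $T'\subseteq H$ of size $h'$. Since $T$ passes, some $v\in K_T$ lies within $2r$ of $w(q)$ for mild weights $q$ on $T'$. By Lemma 3, $v$ lies within $3r$ of a model with excess risk at most $\varepsilon$. The point $v$ does not depend on the secret samples, so (F1) and Lemma 2 give

$$\mathbb E\min_K\mathcal E\le\mathbb E\varepsilon+\frac{3r}{\sqrt{\lfloor k/2\rfloor}}+\frac2N\le C_\gamma L\big(\rho+(Nk)^{-1/4}\big).$$

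Here we used $\lambda\ge N^{-1/2}$ and $k\le m$. Theorem 1 now bounds the risk by $C_\gamma L^5(\rho+(Nk)^{-1/4})$.

*Algorithm 2.* By (F1), a fixed set of $j$ honest workers yields expected excess risk at most $(jm)^{-1/2}$. By (F5), the candidates have width at most $\sqrt{2jL}$. Theorem 1 bounds the risk by

$$C\big((jm)^{-1/2}+L^2\rho\sqrt j\big)\le CL^2\big(N^{-1/2}+\rho+\rho^{1/2}m^{-1/4}\big).\qquad∎$$

**Theorem 3** (Lower bound).

$$\mathcal R\ge c\Big(\rho+\frac1{\sqrt N}+\frac{L^{-3/4}}{(mk(h+k))^{1/4}}\Big).$$

*This holds even if the Byzantine workers follow the protocol and only falsify their datasets.*

*Proof.* See Appendix A.3. ∎

**Corollary 4** (Minimax rate). *Suppose $h\ge k$ or $\sigma^2\le1/k$. Up to powers of $L$ and a constant depending on $\gamma$,*

$$\mathcal R\asymp\frac\sigma{\sqrt k}+\frac1k+\frac1{(mk(h+k))^{1/4}}+\frac1{\sqrt{hm}}.$$

*Proof.* If $h\ge k$, use the first entry of the minimum in Theorem 2. Otherwise $\rho\le2/k$, and we use the second. ∎

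**Discussion.** Fix $\gamma$, ignore logarithms, and let $\sigma^2\le1/k$.

- If $k\le\max\{\sqrt m,N^{1/3}\}$, the rate is $1/k$. The server alone cannot beat $k^{-1/2}$, even when $\sigma=0$ (Appendix A.3).
- If $k\gg\sqrt m$ and $h\gg1$, the system beats any single honest worker, despite the Byzantine majority.
- The attack-free rate $N^{-1/2}$ requires $k^2\gtrsim hm$ and $k(h+k)\gtrsim h^2m$. For $k\le m$, these two conditions together are equivalent to $k\gtrsim h\sqrt m$.

At the other extreme, $\sigma=1$ gives the rate $k^{-1/2}$, and the workers add nothing.

The attack also limits what distributional checks can achieve, such as the norm and Kolmogorov–Smirnov tests of [1]. Consider any test on the $2h$ datasets of the hard instance that does not involve the secret samples. On average over the instance, it rejects exactly as often as it would with no attack.

## 6 Conclusion

We determined the value of $k\le m$ secret samples against an omniscient Byzantine majority, up to logarithmic factors, for a constant honest fraction and when $h\ge k$ or $\sigma^2\le1/k$. Our bounds can differ polynomially when $h<k$ and $\sigma^2>1/k$. It also remains open whether the rate is attainable in polynomial time, and what differential privacy adds to it.

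## References

[1] Z. Xiang, T. Wang, W. Lin, D. Wang. Practical differentially private and Byzantine-resilient federated learning. arXiv:2304.09762, 2023.

[2] X. Cao, M. Fang, J. Liu, N. Z. Gong. FLTrust: Byzantine-robust federated learning via trust bootstrapping. NDSS, 2021.

[3] M. Charikar, J. Steinhardt, G. Valiant. Learning from untrusted data. STOC, 2017.

[4] W. Liu, T. Huang, P. Zhang, Z. Ke, M. Min, P. Zhao. High dimensional distributed gradient descent with arbitrary number of Byzantine attackers. arXiv:2307.13352.

[5] H. Liu, L. Shan, H. Bao, R. You, Y. Yi, J. Lv. LiD-FL: Towards list-decodable federated learning. arXiv:2408.04963.

[6] C. Gao, A. Lowy, X. Zhou, S. J. Wright. Optimal rates for robust stochastic convex optimization. FORC, 2025.

[7] T. Boudou, B. Le Bars, N. Gupta, A. Bellet. Tight stability bounds for robust distributed learning. arXiv:2506.18020.

[8] S. Deng, S. Garg, S. Jha, S. Mahloujifar, M. Mahmoody, A. Thakurta. A separation result between data-oblivious and data-aware poisoning attacks. arXiv:2003.12020.

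[9] G. Blanc, G. Valiant. Adaptive and oblivious statistical adversaries are equivalent. arXiv:2410.13548.

[10] S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Stochastic convex optimization. COLT, 2009.

[11] V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. NeurIPS, 2016.

[12] D. Carmon, R. Livni, A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. AISTATS, 2024.

[13] A. Kalai, S. Vempala. Efficient algorithms for online decision problems. JCSS, 2005.

[14] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, M. Sellke. Chasing nested convex bodies nearly optimally. SODA, 2020.

[15] J. Steinhardt, M. Charikar, G. Valiant. Resilience: A criterion for learning in the presence of arbitrary outliers. ITCS, 2018.

[16] M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.

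[17] L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC, 2009.

[18] Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration. ICML, 2018.

[19] O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.

[20] A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro. Robust stochastic approximation approach to stochastic programming. SIAM J. Optim., 2009.

[21] E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. Mach. Learn., 2007.

[22] Y. Nesterov. Primal-dual subgradient methods for convex problems. Math. Program., 2009.

[23] M. Rudelson. Random vectors in the isotropic position. J. Funct. Anal., 1999.

[24] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Proofs

We extend each loss to a convex $1$-Lipschitz function on $\mathbb R^d$. S​GD chooses subgradients by a fixed measurable rule. Note that $L\ge\ln(4N)$.

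### A.1 Proof of Theorem 1

For $\Psi:K\to\mathbb R$, let

$$\phi_\Psi(\zeta)=\min_{v\in K}\big[\Psi(v)-\beta\langle\zeta,v\rangle\big].$$

Let $v_\Psi(\zeta)$ be the minimizer, which is almost surely unique, and let $\bar v_\Psi=\mathbb E_\zeta v_\Psi$. Since $\nabla\phi_\Psi=-\beta v_\Psi$ almost everywhere, Gaussian integration by parts gives

$$\bar v_\Psi=-\beta^{-1}\,\mathbb E_\zeta[\zeta\,\phi_\Psi(\zeta)].\tag{1}$$

Write $D_t,\xi_t$ for $D_{x_t},\xi(x_t)$, and set

$$\Psi_t=\sum_{s\le t}\big(D_s+\langle\xi_s,\cdot-w^*\rangle\big),\qquad\Psi_t'=\Psi_{t-1}+D_t.$$

The function $\Psi_t$ differs from the cumulative loss by a constant. So the output is the average of the points $\bar v_{\Psi_{t-1}}$.

*Adding $D_t$.* Let $\Delta_t=\phi_{\Psi'_t}-\phi_{\Psi_{t-1}}\in[0,6]$. Then $\Delta_t\ge D_t(v_{\Psi_t'})$, and Jensen's inequality gives $D_t(\bar v_{\Psi'_t})\le\mathbb E_\zeta\Delta_t$.

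For a unit vector $e$, we have $\mathbb E(\langle e,\zeta\rangle-\beta)_+\le e^{-\beta^2/2}=1/(2k)$. Hence (1) gives

$$\langle e,\bar v_{\Psi_{t-1}}-\bar v_{\Psi'_t}\rangle=\beta^{-1}\mathbb E_\zeta[\langle e,\zeta\rangle\Delta_t]\le\mathbb E_\zeta\Delta_t+3/k.$$

The function $D_t$ is $3$-Lipschitz and independent of $\Psi_{t-1}$. Therefore

$$\mathbb E\,\mathcal E(\bar v_{\Psi_{t-1}})=\mathbb ED_t(\bar v_{\Psi_{t-1}})\le4\,\mathbb E\Delta_t+9/k.\tag{2}$$

*Adding the linear part.* We have $\phi_{\Psi_t}-\phi_{\Psi_t'}\ge\langle\xi_t,v_{\Psi_t}-w^*\rangle$. The point $v_{\Psi_t}$ is symmetric in $x_1,\dots,x_t$, and $\mathbb E\xi=0$. Thus

$$\mathbb E[\phi_{\Psi'_t}-\phi_{\Psi_t}]\le\frac1t\,\mathbb E\max_{v\in K}\Big\langle-\sum_{s\le t}\xi_s,v\Big\rangle.$$

Symmetrize with standard normal multipliers, at the cost of a factor $\sqrt{2\pi}$. Given the samples, the resulting sum is Gaussian with covariance $\sum_s\xi_s\xi_s^\top$. Its expected maximum over $K$ is at most $\|\sum_s\xi_s\xi_s^\top\|^{1/2}\omega(K)$. By (F4),

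$$\mathbb E[\phi_{\Psi'_t}-\phi_{\Psi_t}]\le C\omega(K)\Big(\frac\sigma{\sqrt t}+\frac{\sqrt{\ln(2k)}}t\Big).\tag{3}$$

*Summing.* We have $\mathbb E\phi_{\Psi_k}\le k\min_K\mathcal E$ and $\mathbb E\phi_{\Psi_0}=-\beta\omega(K)$. Telescoping with (3) gives

$$\sum_t\mathbb E\Delta_t\le k\min_K\mathcal E+C\omega(K)\big(\sigma\sqrt k+\ln^{3/2}(2k)\big).$$

The theorem follows from (2) and the convexity of $\mathcal E$. ∎

### A.2 Proofs for the First Stage

We start with two elementary lemmas.

**Lemma 4** (Sensitivity). *For nonnegative weights $b\ne0$, there are vectors $g_j(b)$ of norm at most $4$ such that, for all nonnegative $b'\ne0$,*

$$\|w(b')-w(b)\|\le\frac{\big\|\sum_j(b'_j-b_j)\,g_j(b)\big\|}{\lambda\|b'\|_1}.$$

*Proof.* Write $w=w(b)$ and $w'=w(b')$. By optimality, there are subgradients $y_j\in\partial\ell_j^\lambda(w)$ whose $b$-weighted mean $\bar y$ satisfies $\langle\bar y,v-w\rangle\ge0$ for all $v\in W$. Put $g_j=y_j-\bar y$. Then $\|g_j\|\le4$ and $\sum_jb_jg_j=0$.

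The function $\sum_jb_j'\ell_j^\lambda$ is $\lambda\|b'\|_1$-strongly convex and is minimized at $w'$. Hence

$$\lambda\|b'\|_1\|w-w'\|^2\le\Big\langle\sum_jb'_jy_j,w-w'\Big\rangle\le\Big\langle\sum_j(b'_j-b_j)g_j,w-w'\Big\rangle.\qquad∎$$

**Lemma 5** (Few test vectors). *For vectors $y_1,\dots,y_N$ of norm at most $1$, there is a set $\Phi\subset[-1,1]^N$ with $|\Phi|\le2N$ such that*

$$\max_{\varphi\in\Phi}\langle a,\varphi\rangle\ge\frac{\|\sum_ja_jy_j\|}{\sqrt{6L}}\qquad\text{for all }a\in\mathbb R^N.$$

*Proof.* Embed the vectors isometrically in $\mathbb R^N$, and let $t=\sqrt{6L/N}$. For a uniformly random orthonormal basis $(e_l)$, the probability that some $|\langle e_l,y_j\rangle|$ exceeds $t$ is at most $2N^2e^{-Nt^2/2}<1$. Fix a basis for which none does. Let $\Phi$ consist of the vectors $\pm(\langle e_l,y_j\rangle/t)_j$. The claim follows because every $y\in\mathbb R^N$ has a coordinate of magnitude at least $\|y\|/\sqrt N$. ∎

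**Proof of Lemma 1.** We describe each model by a short sequence of test vectors, in the manner of [16]. Run the algorithm of (F3) on $\mathcal A=\{a\in[0,1]^N:\|a\|_1\le\mu\}$. To each state $a$, attach the set $\Phi(a)$ that Lemma 5 gives for the vectors $g_j(\mathbf 1-a)/4$.

Fix a target $a^*\in\mathcal A$, and note that $\|\mathbf 1-a^*\|_1\ge N/2$. Suppose $\|w(\mathbf 1-a^*)-w(\mathbf 1-a)\|>t$ at the current state. By Lemmas 4 and 5, some $\varphi\in\Phi(a)$ satisfies

$$\langle a^*-a,\varphi\rangle\ge\frac{\lambda Nt}{8\sqrt{6L}}.$$

Give $\varphi$ to the algorithm as its next gain vector. By (F3), this can happen at most $s_0=C\mu^2L^2/(\lambda Nt)^2$ times.

So the states reachable within $s_0$ steps yield a $t$-net of $V_T$. There are at most $(2N+1)^{\lfloor s_0\rfloor}\le e^{Ls_0}$ such states. ∎

**Proof of Lemma 2.** We use an iteration from regularity lemmas and multicalibration [17, 18]. Draw the $N$ honest samples first and condition on them. Then deal them to the workers of $H$ uniformly at random.

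*A tree that does not depend on the deal.* Its nodes are vectors $\pi\in[0,1]^N$, and its root is $p\mathbf 1$. At a node $\pi$, put

$$s_j=\frac p{\max\{\pi_j,p/2\}}\in[p,2],\qquad b_j=\frac{s_j\pi_j}p=\min\{1,2\pi_j/p\}.$$

If $b=0$, the node is a leaf. Otherwise, let $\Phi$ be the set that Lemma 5 gives for the vectors $s_jg_j(b)/8$. The children of $\pi$ are the projections of $\pi+\eta\varphi$ onto $[0,1]^N$, for $\varphi\in\Phi$ and $\eta=\sqrt{3L/N}$. At most $e^{hL}$ nodes have depth at most $h$.

*A concentration event.* For $T'\subseteq H$ of size $h'$, let $z\in\{0,1\}^N$ indicate its samples. Then $z$ has the law of independent Bernoulli($p$) variables conditioned on their sum being $pN$. That event has probability at least $1/(N+1)$. By Hoeffding's inequality and a union bound,

$$\langle z-p\mathbf 1,\pi-p\mathbf 1\rangle\le\sqrt{2hL}\,\|\pi-p\mathbf 1\|\tag{4}$$

holds for all $T'$ and all nodes of depth at most $h$, except with probability

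$$2^he^{hL}(N+1)e^{-4hL}\le1/N.$$

*The walk.* Assume (4) and fix $T'$. At a node $\pi$, let $q_j=s_jz_j$. Start at the root, and stop as soon as $\|w(q)-w(b)\|\le r$.

If the walk does not stop, apply Lemma 4 with $b'=q/p$, noting that $\|q\|_1\ge p^2N$. Together with Lemma 5, this gives $\varphi\in\Phi$ with

$$\langle z-\pi,\varphi\rangle\ge\frac{\lambda p^2Nr}{8\sqrt{6L}}\ge\eta N.$$

Moving to the corresponding child reduces $\|z-\pi\|^2$ by at least $\eta^2N=3L$.

After $t\le h$ steps, write $u=\|\pi-p\mathbf 1\|$. By (4),

$$3tL\le\|z-p\mathbf 1\|^2-\|z-\pi\|^2\le2\sqrt{2hL}\,u-u^2\le2hL.$$

So the walk stops before depth $h$, and $u^2\le8hL$ at every node it visits. At those nodes,

$$\|\mathbf 1-b\|_1\le\#\{j:\pi_j<p/2\}\le4u^2/p^2\le\mu,\qquad\sum_j(s_j-1)^2\le4u^2/p^2\le\mu.$$

Hence $b\neq0$ and $w(b)\in V_H$, and $q$ is mild on $T'$. The node where the walk stops shows that $T'$ meets the requirement of the test. ∎

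**Proof of Lemma 3.** The attacker can influence $q$, so we need a bound that is uniform over $q$. We obtain it by a PAC-Bayesian change of measure [19].

Let $M=\lceil p^2N/4\rceil$. For a sequence $\iota=(i_1,\dots,i_M)$ of honest sample indices, let $w_1=0,w_2,\dots,w_M$ be the iterates of (F2) on the losses $\ell^\lambda_{i_t}$. The regret is at most $2L/\lambda$.

Given $T'$ and mild $q$, put $\bar q=q/\|q\|_1$. Let $\mathbb E_q$ denote expectation over i.i.d. indices drawn from $\bar q$, and define

$$v=\mathbb E_q\frac1M\sum_tw_t.$$

*Distance.* Compare the iterates with $w(q)$. Strong convexity gives $\frac\lambda2\|v-w(q)\|^2\le2L/(\lambda M)$, so $\|v-w(q)\|\le r$.

*Loss on the sample.* Compare the iterates with $w^*$ and subtract the linear parts. This gives

$$\mathbb E_q\frac1M\sum_tD_{x_{i_t}}(w_t)\le\frac\lambda2+\frac{2L}{\lambda M}+2\Big\|\sum_j\bar q_j\xi_j\Big\|.\tag{5}$$

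Let $G_i$ be the sum of the $\xi_j$ held by worker $i$. Write $q=\mathbf 1+(q-\mathbf 1)$ on the samples of $T'$. Then $\|\sum_j\bar q_j\xi_j\|\le X$, where

$$X=\frac1{p^2N}\Big(\sqrt h\,\Big\|\sum_{i\in H}G_iG_i^\top\Big\|^{1/2}+\sqrt\mu\,\Big\|\sum_{j=1}^N\xi_j\xi_j^\top\Big\|^{1/2}\Big).$$

McDiarmid's inequality gives $\mathbb E\max_i\|G_i\|^2\le CmL$. So (F4) gives $\mathbb EX\le C_\gamma L(\sigma/\sqrt m+N^{-1/2})$.

*Loss on the population.* Call step $t$ *fresh* if $i_t\notin\{i_1,\dots,i_{t-1}\}$. Put

$$Z(\iota)=\sum_{t\text{ fresh}}\Big(\frac{\mathcal E(w_t)}{12}-\frac{D_{x_{i_t}}(w_t)}6\Big).$$

For a fixed sequence $\iota$, a fresh sample is independent of those used before it. Since $e^{-y}\le1-y/2$ on $[0,1]$, we get $\mathbb E_{\rm data}\,e^{Z(\iota)}\le1$.

Define a prior by choosing $T'$ uniformly and then choosing $M$ uniform indices from its samples. Let $Y=(\ln\mathbb E_{\rm prior}\,e^Z)_+$, so that $\mathbb EY\le1$.

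For mild $q$, the Kullback–Leibler divergence of $\bar q$ from the uniform law on the samples of $T'$ is at most their $\chi^2$-divergence, which is at most $\mu/(p^3N)$. The Donsker–Varadhan inequality therefore gives, for all $T'$ and $q$ at once,

$$\mathbb E_qZ\le Y+h+\frac{M\mu}{p^3N}.$$

Since $\bar q_j\le2/(p^2N)$, each step is fresh with conditional probability at least $1/2$. Combining this with (5) and convexity,

$$\mathcal E(v)\le2\lambda+\frac{8L}{\lambda M}+8X+\frac{24(Y+h)}M+\frac{24\mu}{p^3N}=:\varepsilon.$$

This variable has the stated mean. ∎

### A.3 Proof of Theorem 3

In every construction, the workers beyond the first $2h$ are Byzantine and hold zero losses. All Byzantine workers follow the protocol on their datasets. So $\hat w$ is a randomized function of the datasets and the secret samples.

**The term $\rho$.** Take $d=1$ and two distributions $P_+,P_-$. Give $h$ workers samples from $P_+$ and $h$ workers samples from $P_-$. Either group may be the honest one, so only the secret samples distinguish the two cases.

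First let the loss be $|w\mp1|$ with probability $1/(2k)$, and zero otherwise. The noise level is $0$, and the two excess risks sum to $1/k$ at every $w$. All secret losses vanish with probability at least $1/2$. Hence $\mathcal R\ge1/(4k)$.

Next let the loss be $\sigma xw$, with $x\in\{-1,1\}$ of mean $\pm1/(4\sqrt k)$. The two excess risks sum to $\sigma/(2\sqrt k)$. By Pinsker's inequality, the two laws of the secret dataset are within total variation distance $1/2$. Hence $\mathcal R\ge\sigma/(8\sqrt k)$.

**The term $N^{-1/2}$.** Let exactly $h$ workers be honest, and let the rest hold zero losses. Take $d=2(N+k)$ and a uniformly random $w^*\in\{\pm d^{-1/2}\}^d$. The loss is $|w_j-w^*_j|$ for a uniformly random coordinate $j$, so the noise level is $0$.

At least half of the coordinates are never observed. Hence $\mathcal R\ge1/(2\sqrt d)$. With $N=0$, the same argument gives the bound $c/\sqrt k$ for the server alone.

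**The remaining term.** If $h=1$, this term is at most $1/k+m^{-1/2}$. So assume $h\ge2$, and set

$$J=\min\{\lfloor h/2\rfloor,k\},\qquad S=\lceil\log_2(8J)\rceil,\qquad\kappa=\frac1{8Sk},\qquad\tau^2=\frac\kappa8\sqrt{\frac J{SN}}.$$

Then $\tau\ge cL^{-3/4}(mk(h+k))^{-1/4}$ and $\tau\sqrt k\le1/8$. We show that $\mathcal R\ge\tau/128$. Below, "Gaussian" means $\mathcal N(0,I/d)$, and $o(1)$ refers to $d\to\infty$ with all other parameters fixed.

*Step 1: the instance.* Draw independent Gaussians $\theta,u_1,\dots,u_Q$, where $Q$ is chosen in Step 2. The $u_j$ are the traps. A sample consists of:

- a vector $z=\tau\theta+\nu$, with $\nu$ Gaussian;
- a set $A\subseteq[Q]$ that contains each index independently with probability $\kappa$;
- the vectors $(u_j)_{j\in A}$.

Its loss is

$$\frac14\Big[\big(\tau/2-\langle z,w\rangle\big)_++\max_{j\in A}\big(\langle u_j,w\rangle-d^{-1/4}\big)_+\Big],$$

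where an empty maximum is $0$. We replace the loss by zero if a vector in the sample has norm above $2$, or if the loss does not vanish at $w^*=\theta/\|\theta\|$. Every instance then has $1$-Lipschitz losses, noise level $0$ and $\min F=0$.

A replacement has probability $o(1)$. It changes the risk by $o(1)$ in expectation, uniformly over $W$. By Step 3, fabricated samples have the same law as honest ones, so with probability $1-o(1)$ no input of the protocol is replaced. We may therefore analyze the unreplaced losses, letting the protocol output $0$ on inputs that are not $1$-Lipschitz.

Let $I$ be any set of at most $J$ indices. Each $j\in I$ is the only element of $A\cap I$ with probability at least $\kappa(1-\kappa)^{J-1}\ge\kappa/2$. Applying Jensen's inequality to the first term of the loss,

$$F(w)\ge\frac\tau4\Big(\frac12-\langle\theta,w\rangle\Big)_++\frac\kappa8\sum_{j\in I}\langle u_j,w\rangle_+-o(1).\tag{6}$$

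*Step 2: the attack.* Split the first $2h$ workers into $4J$ blocks of nearly equal size. Each block has at most $h/J$ workers, so block $b$ holds $n_b\le N/J$ samples. Make a uniformly random set of $J$ blocks Byzantine. At least $h$ workers remain honest.

The attacker draws the sets $A$ of its own samples from the honest law. Call an index *hidden* if it lies in none of the $2N$ sets held by workers. The attacker knows the honest data, so it knows the hidden indices. Choose $Q$ large enough that at least $JS$ indices are hidden with probability at least $7/8$. If there are fewer, the attacker samples honestly. Otherwise, it divides the first $JS$ hidden indices into $J$ groups of size $S$. It assigns the groups to its blocks in a uniformly random order.

Write the noise of each worker sample $x$ as $\nu_x=S^{-1/2}\sum_{s=1}^S\nu_x^s$, with independent Gaussian pieces. Define

$$U_{b,s}=n_b^{-1/2}\sum_{x\in b}\nu_x^s .$$

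In a Byzantine block $b$, the attacker draws the pieces conditionally on $U_{b,s}$ being the $s$-th trap of the block's group, for every $s$.

*Step 3: what the server learns.* Each trap has the same law as $U_{b,s}$. Hence $\theta$, all the pieces, the secret samples' noise and the unassigned traps form an i.i.d. Gaussian family. This family is independent of all sets $A$ and of the assignment of groups to blocks. In particular, the $2h$ datasets have the same joint law as with no attack.

Call an assigned trap *exposed* if its index occurs in a secret sample. Traps are exposed independently, each with probability at most $k\kappa=1/(8S)$. Two bad events can occur.

- More than $J/2$ groups contain an exposed trap. By Markov's inequality, this has probability at most $1/4$.
- Some group is entirely exposed. This has probability at most $J2^{-S}\le1/8$.

So with probability at least $1/2$, there are enough hidden indices and neither bad event occurs. We work on this event. We condition on all sets $A$ and on the blocks assigned to the groups that contain an exposed trap. All expectations below are conditional.

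The unexposed assigned traps appear in no sample. The remaining Byzantine blocks therefore form a uniformly random subset of the remaining blocks, independent of the Gaussian family and of $\hat w$. Each block is Byzantine with conditional probability at least $(J/2)/(4J)=1/8$.

If the group of block $b$ contains an exposed trap, let $s(b)$ be the position of an unexposed one. Otherwise let $s(b)=1$. Put $U_b=U_{b,s(b)}$. This vector is a trap whenever $b$ is Byzantine, so (6) gives

$$\mathbb EF(\hat w)\ge\frac\tau4\Big(\frac12-\mathbb E\langle\theta,\hat w\rangle\Big)_++\frac\kappa{64}\sum_b\mathbb E\langle U_b,\hat w\rangle_+-o(1).\tag{7}$$

*Step 4: using the signal means using the traps.* Define

$$X=\theta-\tau\sum_b\sqrt{Sn_b}\,U_b-\tau\sum_{x\text{ secret}}\nu_x .$$

For a sample $x$ in block $b$, the covariance of $X$ with $z_x$ is

$$\big(\tau-\tau\sqrt{Sn_b}\,(Sn_b)^{-1/2}\big)I/d=0.$$

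The covariance of $X$ also vanishes with each secret $z_x$, each exposed trap and each unassigned trap. These are all the Gaussian variables that the server sees. By joint normality, $X$ is independent of $\hat w$, so $\mathbb E\langle X,\hat w\rangle=0$. Hence

$$\mathbb E\langle\theta,\hat w\rangle\le\tau\sqrt{SN/J}\,\sum_b\mathbb E\langle U_b,\hat w\rangle_++\tau\sqrt k .\tag{8}$$

If $\mathbb E\langle\theta,\hat w\rangle\le1/4$, the first term of (7) is at least $\tau/16$. Otherwise (8) gives

$$\sum_b\mathbb E\langle U_b,\hat w\rangle_+\ge\frac1{8\tau}\sqrt{\frac J{SN}}=\frac\tau\kappa,$$

and the second term of (7) is at least $\tau/64$.

The event we worked on has probability at least $1/2$, and $F\ge0$ everywhere. So the average excess risk is at least $\tau/128-o(1)$. Letting $d\to\infty$ completes the proof. ∎
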